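# Eliminating the Tradeoff Between Robustness and Accuracy: Optimal Rates with Finite Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Raghunathan et al. (2020) proved that robust self-training (RST) turns a standard predictor into one whose robust error is at most the original standard error. Their theorem requires a noiseless linear model and infinite unlabeled data. We remove these requirements. For bounded regression over any class of pseudo-dimension $d$, with label noise and arbitrary consistent perturbations, an aggregated form of RST achieves the same guarantee up to an additive $O(d\log(em/d)/m)$ from $m$ unlabeled points. The bound extends to misspecified classes and inconsistent perturbations. We prove that the rate is optimal, including the logarithm, which is necessary even for halfplanes under $\ell_\infty$ perturbations. For linear regression, a closed-form predictor attains the smaller optimal rate $d/m$.

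## 1 Introduction

Training for robustness often increases the error on unperturbed inputs. Raghunathan, Xie, Yang, Duchi and Liang (2020) showed that this can happen even when the true predictor is perfectly robust, and that unlabeled data can prevent it. Their main guarantee (Theorem 2 of their paper, here called the *RST theorem*) concerns noiseless linear regression. Starting from any linear interpolant $f_0$ of the labeled data, RST with infinite unlabeled data returns $\hat f$ with

$$
L_{\rm rob}(\hat f)=L_{\rm std}(\hat f)\le L_{\rm std}(f_0). \tag{1}
$$

The content of (1) is that the coefficient of $L_{\rm std}(f_0)$ is one. This comes from an orthogonal projection, and for nonconvex classes RST can multiply the error by nearly four (Section 3.1). Later results for general classes either lose a constant factor on the error of the pseudo-labels (Attias et al., 2022) or use true labels throughout (Montasser, 2026; Hanneke and Shaeiri, 2026).

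In this work, we determine how closely (1) can be achieved for general classes from $m$ unlabeled points. In the worst case over classes of pseudo-dimension $d$ and consistent perturbations, the smallest achievable value of $\mathbb E L_{\rm rob}(\hat f)-L_{\rm std}(f_0)$ is

$$
\Theta\Big(\frac dm\log\frac{em}{d}\Big).
$$

Section 3 gives the lower bound. With exact labels, binary classes can be learned robustly at rate $d/m$ (Montasser, 2026; Hanneke and Shaeiri, 2026), so the logarithm is a cost of imperfect pseudo-labels. Section 4 gives an estimator that attains the bound. It also treats linear regression, where the logarithm disappears and (1) is recovered as $m\to\infty$. Proofs are in the appendices.

## 2 Setup

Let $(x,y)\sim P$ with $x\in\mathcal X$, and let $f^\star(x)=\mathbb E[y\mid x]$. Outside Section 4.3 and Appendix C, targets and predictors take values in $[0,1]$. Clipping a predictor to this interval never increases its errors. Each input has an arbitrary perturbation set $T(x)\ni x$. Define

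$$
L_{\rm std}(g)=\mathbb E(g(x)-y)^2,\qquad L_{\rm rob}(g)=\mathbb E\sup_{z\in T(x)}(g(z)-y)^2 .
$$

We measure lack of invariance by ${\rm osc}(g,x)=\sup_{z\in T(x)}|g(z)-g(x)|$ and $\Omega(g)=\mathbb E\,{\rm osc}(g,x)$. The loss is 2-Lipschitz, so

$$
0\le L_{\rm rob}(g)-L_{\rm std}(g)\le 2\Omega(g). \tag{2}
$$

**Learning from a teacher.** A learner is given a class $\mathcal F$, the map $T$, a fixed predictor $f_0$ called the *teacher*, and $m$ independent unlabeled inputs from $P$. The teacher need not lie in $\mathcal F$. If it was trained on independent labeled data, we condition on that data.

We call $P$ *consistent* if some $f\in\mathcal F$ equals $f^\star$ almost surely and has $\Omega(f)=0$. This allows label noise. The remaining tradeoff is

$$
{\rm Gap}_m(\mathcal F,T)=\inf_{\text{learners}}\ \sup_{f_0,\ P\text{ consistent}}\big\{\mathbb E L_{\rm rob}(\hat f)-L_{\rm std}(f_0)\big\}.
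$$

Learners may be randomized and may output any function.

**Complexity.** The pseudo-dimension of $\mathcal F$ is the VC dimension of its subgraphs. For binary classes it is the usual VC dimension. Let $M(\epsilon)$ be the largest size of a subset of $\mathcal F$ with pairwise $L_1(\mu)$ distances greater than $\epsilon$, over all finitely supported probability measures $\mu$. Haussler (1995) proved that pseudo-dimension at most $d$ implies

$$
M(\epsilon)\le e(d+1)(2e/\epsilon)^d,\qquad 0<\epsilon\le1. \tag{3}
$$

**Notation.** Norms and inner products of functions refer to the distribution of $x$. Logarithms are natural, and $[n]=\{1,\dots,n\}$. We make the usual assumption that the suprema and selections below are measurable.

## 3 Analysis of the tradeoff beyond linear regression

### 3.1 A three-point example

RST returns the function in $\mathcal F$ that is closest to the teacher among those that are invariant and fit the labeled data. Let $\mathcal X=\{0,1,2\}$ and $y=0$. Put mass $p$ on the input 1 and the rest on 0. The only nontrivial perturbation set is $T(1)=\{1,2\}$. Writing functions as triples, take

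$$
f_0=(0,\tfrac12+\gamma,0),\qquad \mathcal F=\{(0,0,0),\ (0,1,1),\ f_0\},
$$

with $\gamma>0$ small. If the labeled data contain only the input 0, all three functions fit them. RST with infinite unlabeled data then returns $(0,1,1)$. Its error is $p$, while the teacher's is $p(\frac12+\gamma)^2$. Extending (1) therefore requires a different estimator.

### 3.2 General lower bound

With finite unlabeled data, some loss is unavoidable for every estimator.

**Theorem 1.** *There is a universal $c>0$ such that the following holds. For every $d\ge2$ there is a binary class $\mathcal F$ of VC dimension at most $d$ on a subset of $\mathbb R^3$ such that, for $\ell_\infty$ perturbations of radius $1/2$ and all $m\ge d$,*

$$
{\rm Gap}_m(\mathcal F,T)\ge c\,\frac dm\log\frac{em}{d}.
$$

*The hard distributions are noiseless. For $d=2$, the domain is a plane and $\mathcal F$ consists of halfplanes.*

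The proof is in Appendix A. The true boundary is a random line, the data avoid a thin band around it, and the teacher is the average of the possible halfplanes. Moving each test point toward the true boundary increases the teacher's error by an amount proportional to the width of the band. A learner could offset this by locating the band. However, at relative width of order $(\log m)/m$, the sample leaves so many other bands empty that the possible gain is of smaller order.

## 4 Aggregated robust self-training

### 4.1 General formulation

Fix $m\ge3$, a scale $\epsilon>0$ with $M(\epsilon)<\infty$, and a robustness weight $\lambda\ge4$. Put $n=\lfloor m/3\rfloor$. The first two steps use two blocks of inputs, $A=(a_1,\dots,a_n)$ and $B=(b_1,\dots,b_n)$.

1. **Choose robust representatives.** Let $\omega_A(g)=\frac1n\sum_i{\rm osc}(g,a_i)$. Using a maximal $\epsilon$-separated set in the empirical $L_1$ distance on $A$, partition $\mathcal F$ into at most $M(\epsilon)$ cells of diameter at most $2\epsilon$. From each cell choose a function that minimizes $\omega_A$ over the cell to within $\epsilon/\lambda$. Call the resulting set $G_A$.

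2. **Aggregate using pseudo-labels.** For $t=1,\dots,n$, define a distribution on $G_A$, its mean, and a score by
$$
\pi_t(g)\propto\exp\Big(2\sum_{s<t}\ell_s(g)-2\lambda t\,\omega_A(g)\Big),\qquad g_t=\sum_{g\in G_A}\pi_t(g)\,g,
$$
$$
\ell_t(g)=\big(g_t(b_t)-g(b_t)\big)^2-\big(f_0(b_t)-g(b_t)\big)^2 .
$$
Set $g_{A,B}=\frac1n\sum_t g_t$.

3. **Average over subsamples.** Let $\hat f$ be the average of $g_{A,B}$ over all ordered choices of $2n$ distinct sample indices for $(A,B)$.

The score $\ell_t(g)$ is the amount by which the current predictor would lose to the teacher if $g$ were the truth. Step 2 shifts weight toward the robust hypotheses under which this loss is largest.

### 4.2 Guarantee for general classes

**Theorem 2.** *Let $\rho=41\epsilon+10\log M(\epsilon)/n$. For every $P$, $T$ and $f_0$,*

$$
\mathbb E L_{\rm rob}(\hat f)\le L_{\rm std}(f_0)+\inf_{f\in\mathcal F}\big\{2\|f-f^\star\|_1+\lambda\,\Omega(f)\big\}+\rho, \tag{4}
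$$

$$
\mathbb E\big[L_{\rm rob}(\hat f)-L_{\rm std}(\hat f)\big]\le4\inf_{f\in\mathcal F}\Omega(f)+\frac4\lambda+\rho. \tag{5}
$$

The proof is in Appendix B. A potential argument for Step 2 replaces the Pythagorean theorem and gives the coefficient one without convexity of $\mathcal F$. Step 3 lets us fix one attack per input before the subsample is drawn, so the complexity of $T$ never enters.

For consistent distributions both infima vanish, and we obtain both parts of (1) at the optimal rate.

**Corollary 1.** *Let $\mathcal F$ have pseudo-dimension at most $d$, where $d\ge1$, and let $m\ge\max(d,3)$. Take $\epsilon=d/m$ and $\lambda=4m$. For every $T$, every teacher and every consistent $P$, both*

$$
\mathbb E L_{\rm rob}(\hat f)-L_{\rm std}(f_0)\qquad\text{and}\qquad \mathbb E\big[L_{\rm rob}(\hat f)-L_{\rm std}(\hat f)\big]
$$

*are at most $250\,\frac dm\log\frac{em}d$. For $d\ge2$, the supremum of ${\rm Gap}_m(\mathcal F,T)$ over such $\mathcal F$ and all $T$ is therefore $\Theta(\frac dm\log\frac{em}d)$.*

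**Neural networks.** ReLU networks with $W$ parameters and $L$ layers have pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019), and clipping the output does not increase it. When the best network is only approximately accurate and invariant, (4) with $\lambda=4$ bounds the additional cost.

### 4.3 Linear regression

We now take the setting of the RST theorem. Inputs lie in $\mathbb R^d$, $y=x^\top\theta^\star$, $\mathbb Ey^2<\infty$, and almost surely $z^\top\theta^\star=y$ for all $z\in T(x)$. The teacher may be any real-valued function.

Let $[\cdot]_R$ denote clipping to $[-R,R]$. Given unlabeled inputs $x_1,\dots,x_m$, let $\phi$ be the orthogonal projection onto the orthogonal complement of ${\rm span}\{z-x_i: z\in T(x_i),\ i\in[m]\}$. Define

$$
\hat f_{\rm lin}(z)=\Big[\phi(z)^\top\Big(\phi(z)\phi(z)^\top+\sum_{i}\phi(x_i)\phi(x_i)^\top\Big)^{+}\sum_{i}[f_0(x_i)]_R\,\phi(x_i)\Big]_R ,
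$$

where $^+$ is the pseudoinverse.

**Theorem 3.** *For $R>0$ let $\tau_R=\mathbb E[y^2\mathbf 1\{|y|>R\}]$. Then*

$$
\mathbb E L_{\rm rob}(\hat f_{\rm lin})\le L_{\rm std}(f_0)+\frac{4R^2d}{m+1}+8\tau_R,
$$

$$
\mathbb E\big[L_{\rm rob}(\hat f_{\rm lin})-L_{\rm std}(\hat f_{\rm lin})\big]\le\frac{4R^2d}{m+1}+4\tau_R .
$$

*Conversely, for $m\ge d\ge2$ and every learner, some such problem with $|y|\le R$ and a linear teacher has $\mathbb E L_{\rm rob}(\hat f)-L_{\rm std}(f_0)\ge R^2\lfloor d/2\rfloor/(4m)$.*

The proof is in Appendix C. For $|y|\le R$, the optimal gap is thus $\Theta(R^2d/m)$, with no assumption on the covariance. For unbounded targets, $R=m^{1/4}$ makes all the remainders tend to zero.

## 5 Related Work

**Existence of a tradeoff.** A tradeoff can persist with infinite data if no accurate predictor is robust (Tsipras et al., 2019) or if the class contains no such predictor (Nakkiran, 2019). The infimum in (4) accounts for both effects. Raghunathan et al. (2020) identified a finite-sample tradeoff for minimum norm interpolation. Theorem 1 applies to every procedure that sees labels only through a teacher.

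**Mitigating the tradeoff.** RST is due to Carmon et al. (2019), Najafi et al. (2019) and Uesato et al. (2019). Khani and Liang (2021) applied it to spurious features in linear models. Charikar et al. (2024) proved a projection inequality for convex classes, with a finite-sample remainder of order $m^{-1/4}$. Their result concerns standard error only. Mohri et al. (2025) studied Bregman projections onto coherent models.

For general binary classes, Attias et al. (2022) run an agnostic robust learner on pseudo-labels, and their analysis counts the teacher's error twice. The same reduction with the robust regression learner of Attias and Hanneke (2023) gives coefficient four for noiseless squared loss, by the triangle inequality. Theorem 2 gives coefficient one.

**Sources of the techniques.** Fixing attacks in a leave-one-out analysis of bagging is the idea of Montasser (2026) and Hanneke and Shaeiri (2026). Lemma 4 adapts it to a loss that needs no labels. Step 1 follows the aggregation of leaders of Rakhlin et al. (2017). Lemma 2 is a penalized exponentiated-gradient version of the filtering bounds of Hassibi et al. (1996) and Kivinen et al. (2006). Lemma 3 is a standard offset symmetrization (see Liang et al., 2015), and Lemma 1 uses the classical second-moment method for mixtures. Including the test point in the covariance, as in Section 4.3, comes from Vovk (2001), Azoury and Warmuth (2001) and Forster and Warmuth (2002).

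## 6 Conclusion

Under consistent perturbations, unlabeled data can make any predictor robust at a vanishing cost in accuracy, for every class of finite pseudo-dimension. The optimal cost has order $d\log(em/d)/m$ in general and $d/m$ for linear regression with bounded targets. Our guarantees are in expectation and concern squared loss. The general estimator is not computationally efficient, and whether a practical training method can match it remains open.

## A Lower bound

### A.1 Construction

Let $k=\lfloor d/2\rfloor$ and $\mathcal X=[k]\times\mathbb R^2$, a union of $k$ *sheets*. Let $T(x)$ be the $\ell_\infty$ ball of radius $1/2$ in $\mathcal X$, which stays within one sheet. Let $\mathcal F$ consist of the functions that, on each sheet, indicate the region strictly above some nonvertical line. Each sheet contributes VC dimension two, so $\mathcal F$ has VC dimension at most $d$.

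Fix an integer $r\ge2$, put $q=r^3$, and assume

$$
\kappa:=\frac{m}{kq}\le\log r. \tag{6}
$$

A *site* is a triple $u=(l,a,j)\in[k]\times[r^2]\times[4q]$, giving a sheet, a column and a row. Let $U$ be the uniform distribution on sites, and define the inputs

$$
x_u=(l,ra,j),\qquad z_u=(l,ra,j-\tfrac12).
$$

Draw $w=(\alpha_l,\beta_l)_{l\in[k]}$ with independent pairs uniform on $\{0,\dots,r-1\}\times\{q+1,\dots,2q\}$. Set

$$
f_w(l,s,t)=\mathbf 1\{t>\alpha_ls/r+\beta_l\},\qquad h=h_w(l,a)=\alpha_la+\beta_l .
$$

Then $h$ is an integer in $[q+1,3q]$, and $f_w(x_u)=f_w(z_u)=\mathbf 1\{j>h\}$. Let

$$
\psi_w(u)=\mathbf 1\{j=h+1\}-\mathbf 1\{j=h\}.
$$

Under $P_w$, draw $u$ with density $1+\psi_w$ relative to $U$, and set $x=x_u$ and $y=f_w(x)$. On the support, $|j-h|\ge1$. A perturbation changes $t-\alpha_ls/r$ by at most $\frac12+\frac{\alpha_l}{2r}<1$, so $P_w$ is consistent.

The teacher is $f_0=\mathbb E_wf_w$, the same for every $w$. Write

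$$
e_w(u)=f_0(x_u)-f_w(x_u)=f_0(z_u)-f_w(z_u).
$$

This has mean zero over $w$, and it vanishes on row $j=1$.

### A.2 A second-moment bound

Fix a sheet $l$ and the parameters of the other sheets, and write $v=(\alpha,\beta)$ for the parameter of sheet $l$. Let $\psi_v$ equal $\psi_w$ on sheet $l$ and zero elsewhere. Let $Q$ have density 1 on sheet $l$ and $1+\psi_w$ elsewhere, relative to $U$. Since $\psi_w$ sums to zero in each column, $Q$ is a probability distribution and $\mathbb E_Q\psi_v=0$. The likelihood ratio of the sample relative to $Q^m$ is $\Lambda_v=\prod_{i=1}^m(1+\psi_v(u_i))$.

**Lemma 1.** *Suppose $|c(v)|\le2$ and, for each $\alpha$, the range of $\beta$ splits into at most three intervals on which $c(\alpha,\cdot)$ is constant. Then*

$$
{\rm Var}_{Q^m}\big(\mathbb E_v[c(v)\Lambda_v]\big)\le18r^{-7/2}.
$$

*Proof.* Let $v'$ be an independent copy of $v$, and let $K=\mathbb E_Q[\psi_v\psi_{v'}]$. The variance is $\mathbb E[c(v)c(v')((1+K)^m-1)]$. By the binomial expansion, it is at most

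$$
m\,\mathbb E_Q\big(\mathbb E_v[c(v)\psi_v]\big)^2+4\,\mathbb E\big[e^{m|K|}-1-m|K|\big]. \tag{7}
$$

Each site of sheet $l$ has mass $1/(4kqr^2)$. Extend $c(\alpha,\cdot)$ by zero to all integers. Then

$$
\mathbb E_\beta[c(v)\psi_v(l,a,j)]=\frac{c(\alpha,j-1-\alpha a)-c(\alpha,j-\alpha a)}q .
$$

This is at most $4/q$ in absolute value and is nonzero in at most four rows per column. Its mean square under $Q$ is therefore at most $16/(kq^3)$. By Jensen's inequality over $\alpha$, the first term of (7) is at most $16\kappa r^{-6}$.

Within one column, $\sum_j\psi_v\psi_{v'}$ equals $2$ if the heights $h,h'$ agree, $-1$ if they differ by one, and $0$ otherwise. There are two cases.

- If $\alpha\ne\alpha'$, the map $a\mapsto h-h'$ is injective, so the sum over all columns lies in $[-2,2]$. Thus $m|K|\le\kappa/(2r^2)\le1$, and $e^{m|K|}-1-m|K|\le\kappa^2/(4r^4)$.
- If $\alpha=\alpha'$, then $K=0$ unless $|\beta-\beta'|\le1$. The event $\{\alpha=\alpha',\ |\beta-\beta'|\le1\}$ has probability at most $3r^{-4}$, and on it $m|K|\le\kappa/2$.

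Hence (7) is at most $16\kappa r^{-6}+\kappa^2r^{-4}+12e^{\kappa/2}r^{-4}$. By (6), these terms are at most $3r^{-7/2}$, $3r^{-7/2}$ and $12r^{-7/2}$. ∎

### A.3 Proof of Theorem 1

Consider the attack that sends $x_{(l,a,j)}$ to $z_{(l,a,j+1)}$ if $j<h$, and to $z_{(l,a,j)}$ if $j>h$. The attacked input is $z_u$, where $u$ has density

$$
p_w(u)=\mathbf 1\{j\ge2\}+\mathbf 1\{j=h+1\}
$$

relative to $U$. For a learner's output $\hat f$, put $D(u)=\hat f(z_u)-f_0(z_u)\in[-1,1]$. Then

$$
L_{\rm rob}(\hat f)\ge\mathbb E_U[p_w(D+e_w)^2],\qquad L_{\rm std}(f_0)=\mathbb E_U[(1+\psi_w)e_w^2].
$$

We have $p_w-1-\psi_w=\mathbf 1\{j=h\}-\mathbf 1\{j=1\}$, and $e_w$ vanishes on row 1. Therefore

$$
L_{\rm rob}(\hat f)-L_{\rm std}(f_0)\ge\mathbb E_U[\mathbf 1\{j=h\}e_w^2]+\mathbb E_U[p_w(D^2+2De_w)]. \tag{8}
$$

We average (8) over $w$, the sample and the learner's randomness.

**The loss from the attack.** At $j=h$ we have $e_w=\Pr(h'<h\mid h)$, where $h'$ is an independent copy of $h$. Since $\Pr(h'=h)\le1/q$, this has mean at least $(1-1/q)/2\ge7/16$, and so mean square at least $1/6$. The first term of (8) thus averages to at least $1/(24q)$.

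**The gain from the sample.** Sites in row 1 contribute nothing to the second term. Fix a site $u=(l,a,j)$ with $j\ge2$, and condition on the other sheets and the learner's randomness. Then $D=D(u)$ is a function of the sample alone. Define

$$
Z_0=\mathbb E_v\Lambda_v,\qquad Z_1=\mathbb E_v[p_w(u)e_w(u)\Lambda_v].
$$

Since $p_w(u)\ge1$, the conditional mean of $p_w(D^2+2De_w)$ at $u$ is at least $\mathbb E_{Q^m}[Z_0D^2+2Z_1D]$. Since $|D|\le1$,

$$
Z_0D^2+2Z_1D\ge D^2-\big(|Z_0-1|+2|Z_1|\big)|D|\ge-\tfrac12(Z_0-1)^2-2Z_1^2 .
$$

Lemma 1 with $c=1$ gives $\mathbb E_{Q^m}(Z_0-1)^2\le18r^{-7/2}$. The lemma also applies to $c(v)=p_w(u)e_w(u)$, which is constant on each of the ranges $h<j-1$, $h=j-1$ and $h\ge j$. Moreover $\mathbb E_ve_w(u)=0$, so

$$
|\mathbb E_{Q^m}Z_1|=\big|\mathbb E_v[\mathbf 1\{h=j-1\}e_w(u)]\big|\le1/q .
$$

Hence $\mathbb E_{Q^m}Z_1^2\le19r^{-7/2}$, and the second term of (8) averages to at least $-47r^{-7/2}$.

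**Choice of $r$.** If $r\ge r_0:=(48\cdot47)^2$ and (6) holds, we have shown

$$
{\rm Gap}_m(\mathcal F,T)\ge\frac1{24r^3}-\frac{47}{r^{7/2}}\ge\frac1{48r^3}.
$$

Put $t=m/k\ge1$, and take the least integer $r\ge r_0$ with $r^3\log r\ge t$, so that (6) holds. If $r>r_0$, minimality gives $r^3\log r\le2t$. Also $\log(et)\le5\log r$, so $r^3\le10t/\log(et)$. If $r=r_0$, then $r^3\le r_0^3\,t/\log(et)$ because $t\ge\log(et)$. In both cases the gap is at least a universal constant times $\frac km\log\frac{em}k$. The theorem follows from $d/3\le k\le d$. ∎

## B Aggregated robust self-training

Write

$$
H=\log M(\epsilon),\qquad\delta=8\epsilon+\frac{9H}{4n},\qquad\bar\pi=\frac1n\sum_{t}\pi_t,\qquad\bar\omega=\sum_{g\in G_A}\bar\pi(g)\,\omega_A(g).
$$

The expectation $\mathbb E\bar\omega$ refers to blocks $A,B$ of independent inputs from $P$.

### B.1 Technical lemmas

**Lemma 2.** *For all blocks $A,B$ and every $g\in G_A$,*

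$$
\frac1n\sum_{t=1}^n\ell_t(g)+\lambda\bar\omega\le\lambda\,\omega_A(g)+\frac H{2n}.
$$

*Proof.* Let $W_t=\sum_{g\in G_A}\exp(2\sum_{s\le t}\ell_s(g)-2\lambda t\,\omega_A(g))$, and let $N_t$ be the normalizing sum of $\pi_t$. With $\Delta=g_t(b_t)-f_0(b_t)$,

$$
\ell_t(g)=2\Delta\big(g_t(b_t)-g(b_t)\big)-\Delta^2 .
$$

Under $\pi_t$, the variable $g(b_t)$ lies in $[0,1]$ and has mean $g_t(b_t)$. Hoeffding's lemma and Jensen's inequality give, respectively,

$$
\frac{W_t}{N_t}=\mathbb E_{\pi_t}e^{2\ell_t}\le e^{(4\Delta)^2/8-2\Delta^2}=1,\qquad
\frac{W_{t-1}}{N_t}=\mathbb E_{\pi_t}e^{2\lambda\omega_A}\ge e^{2\lambda\mathbb E_{\pi_t}\omega_A}.
$$

Thus $W_n\le W_0e^{-2\lambda n\bar\omega}$, and $W_0\le e^H$. Bound $W_n$ below by its term for $g$ and take logarithms. ∎

**Lemma 3.** *Let $\xi_1,\dots,\xi_n,\xi'_1,\dots,\xi'_n$ be exchangeable random elements of $\mathcal X^2$. Suppose the functions $h_g:\mathcal X^2\to[0,1]$, for $g\in\mathcal F$, satisfy*

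$$
|h_g(x,z)-h_{g'}(x,z)|\le|g(x)-g'(x)|+|g(z)-g'(z)|.
$$

*Then $\mathbb E\sup_{g\in\mathcal F}\frac1n\sum_i\big(h_g(\xi_i')-2h_g(\xi_i)\big)\le\delta$.*

*Proof.* Swapping each $\xi_i$ with $\xi_i'$ independently with probability $1/2$ preserves their joint law. Condition on the values before swapping. Take an $\epsilon$-cover of $\mathcal F$ of size at most $e^H$, in the empirical $L_1$ distance on their $4n$ coordinates. Replacing $g$ by its approximation changes the average by at most $\frac2n\cdot4n\epsilon=8\epsilon$.

For a fixed member of the cover, write $p_i=h_g(\xi_i)$ and $p_i'=h_g(\xi_i')$. After swapping, the $i$th summand is

$$
X_i=\tfrac32\sigma_i(p_i'-p_i)-\tfrac12(p_i'+p_i),
$$

with independent uniform signs $\sigma_i$. Since $(p_i'-p_i)^2\le p_i'+p_i$,

$$
\mathbb E e^{4X_i/9}\le\exp\big(\tfrac29(p_i'-p_i)^2-\tfrac29(p_i'+p_i)\big)\le1 .
$$

By Jensen's inequality, the expected maximum of $\sum_iX_i$ over the cover is at most $9H/4$. ∎

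**Lemma 4.** $\mathbb E\,\Omega(\hat f)\le2\,\mathbb E\bar\omega+\delta$.

*Proof.* Draw $N=m+1$ independent inputs, and let $\hat f_{-i}$ be the estimator computed without $x_i$. Then

$$
\mathbb E\,\Omega(\hat f)=\mathbb E\,\frac1N\sum_{i=1}^N{\rm osc}(\hat f_{-i},x_i).
$$

Condition on the inputs, and fix any $z_i\in T(x_i)$ for $i\in[N]$. Apply a uniform permutation $\sigma$ to the pairs $(x_i,z_i)$, and let $A,B,C$ be the first three blocks of length $n$. The estimator uses only the $x$ coordinates of $A$ and $B$.

Given that index $i$ occupies a specified position of $C$, the indices of $(A,B)$ are a uniform ordered selection from $[N]\setminus\{i\}$. The conditional mean of $g_{A,B}$ is then $\hat f_{-i}$. With $h_g(x,z)=|g(z)-g(x)|$, convexity gives

$$
\frac1N\sum_{i=1}^N|\hat f_{-i}(z_i)-\hat f_{-i}(x_i)|
\le\mathbb E_\sigma\sum_{g\in G_A}\bar\pi(g)\,\frac1n\sum_{i\in C}h_g(x_i,z_i)
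\le2\,\mathbb E_\sigma\bar\omega+\delta .
$$

The last step applies Lemma 3 to $A$ and $C$, and uses $\frac1n\sum_{i\in A}h_g(x_i,z_i)\le\omega_A(g)$. The final bound does not depend on the $z_i$. Take the supremum over them, and then the expectation over the inputs. ∎

### B.2 Proof of Theorem 2

Fix $f\in\mathcal F$, let $A,B$ be blocks of independent inputs, and let $g^\circ\in G_A$ represent the cell of $f$. By the choice of representatives,

$$
\lambda\,\mathbb E\,\omega_A(g^\circ)\le\lambda\,\Omega(f)+\epsilon. \tag{9}
$$

The empirical distance between $g^\circ$ and $f$ on $A$ is at most $2\epsilon$. Apply Lemma 3 to $A$ and an independent copy of it, with $z=x$ and $h_g(x,z)=|g(x)-f(x)|$. This gives

$$
\mathbb E\|g^\circ-f\|_1\le4\epsilon+\delta. \tag{10}
$$

Since $f^\star$ is the conditional mean of $y$,

$$
L_{\rm std}(g_t)-L_{\rm std}(f_0)=\|g_t-g^\circ\|_2^2-\|f_0-g^\circ\|_2^2+2\langle g_t-f_0,\ g^\circ-f^\star\rangle .
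$$

The input $b_t$ is independent of $(g_t,g^\circ)$, so the difference of squared norms has expectation $\mathbb E\ell_t(g^\circ)$. The last term is at most $2\|g^\circ-f^\star\|_1$.

Every subsample in Step 3 has the law of $(A,B)$, so convexity gives $\mathbb EL_{\rm std}(\hat f)\le\frac1n\sum_t\mathbb EL_{\rm std}(g_t)$. Lemma 2, (9) and (10) now yield

$$
\mathbb EL_{\rm std}(\hat f)+\lambda\,\mathbb E\bar\omega\le L_{\rm std}(f_0)+2\|f-f^\star\|_1+\lambda\,\Omega(f)+9\epsilon+2\delta+\frac H{2n}. \tag{11}
$$

By (2) and Lemma 4,

$$
\mathbb E\big[L_{\rm rob}(\hat f)-L_{\rm std}(\hat f)\big]\le4\,\mathbb E\bar\omega+2\delta. \tag{12}
$$

Adding (11) and (12) proves (4), because $\lambda\ge4$ and $9\epsilon+4\delta+H/(2n)\le\rho$.

For (5), note that $\ell_t\ge-1$. Lemma 2 and (9) then give

$$
\mathbb E\bar\omega\le\Omega(f)+\frac{1+\epsilon+H/(2n)}\lambda .
$$

Substitute this into (12), and use $\lambda\ge4$ and $\epsilon+H/(2n)+2\delta\le\rho$. ∎

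### B.3 Proof of Corollary 1

By (3), $H\le1+\log(d+1)+d\log(2em/d)\le4d\log(em/d)$. Since $n\ge m/5$, we have $\rho+4/\lambda\le242\,\frac dm\log\frac{em}d$. Theorem 2 gives the upper bounds, and Theorem 1 gives the matching lower bound. ∎

## C Proof of Theorem 3

**Upper bounds.** Draw $N=m+1$ inputs, and let $V={\rm span}\{z-x_i:z\in T(x_i),\ i\in[N]\}$. Call $i$ *essential* if deleting $x_i$ makes this span smaller. A basis chosen from the generators involves at most $\dim V$ indices, so at most $\dim V$ indices are essential.

Let $\Phi$ be the matrix whose rows are the projections of the $x_i$ onto $V^\perp$. The orthogonal projection $\Pi=\Phi(\Phi^\top\Phi)^+\Phi^\top$ has trace at most $d-\dim V$. Let $\mathbf y=(y_i)$, and let $\mathbf u$ have entries $u_i=[f_0(x_i)]_R$. Almost surely $\theta^\star\perp V$, so $\mathbf y=\Phi\theta^\star$ and $\Pi\mathbf y=\mathbf y$.

Let $r_i$ be the robust loss at $(x_i,y_i)$ of the predictor trained without $x_i$. By exchangeability, $\mathbb EL_{\rm rob}(\hat f_{\rm lin})=\mathbb E\frac1N\sum_ir_i$. We always have $r_i\le4\max(R^2,y_i^2)$.

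If $i$ is not essential, that predictor projects onto $V^\perp$. It is therefore constant on $T(x_i)$, with value $[(\Pi\mathbf u)_i-\Pi_{ii}u_i]_R$. This value is within $R\,\Pi_{ii}$ of $[(\Pi\mathbf u)_i]_R$. If also $|y_i|\le R$, the loss is $4R$-Lipschitz on $[-R,R]$ and clipping does not increase it, so

$$
r_i\le\big((\Pi\mathbf u)_i-y_i\big)^2+4R^2\Pi_{ii}.
$$

Summing over all indices gives

$$
\sum_ir_i\le\|\Pi(\mathbf u-\mathbf y)\|^2+4R^2({\rm tr}\,\Pi+\dim V)+4\sum_iy_i^2\,\mathbf 1\{|y_i|>R\}.
$$

Now $\Pi$ is a contraction, ${\rm tr}\,\Pi+\dim V\le d$, and

$$
(u_i-y_i)^2\le(f_0(x_i)-y_i)^2+4y_i^2\,\mathbf 1\{|y_i|>R\}.
$$

Dividing by $N$ and taking expectations proves the first bound. The robust and standard losses differ only at essential indices, and there by at most $4R^2+4y_i^2\mathbf 1\{|y_i|>R\}$. This proves the second.

**Lower bound.** Let $k=\lfloor d/2\rfloor$, let $e_1,\dots,e_d$ be the standard basis, and draw $s$ uniformly from $\{\pm1\}^k$. For each $j\in[k]$, let $x=e_j+s_je_{k+j}$ with probability $1/(2m)$. Otherwise let $x=0$. Take

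$$
\theta^\star=R\sum_{j\le k}s_je_j,\qquad f_0(x)=R\sum_{j\le k}x^\top e_{k+j}.
$$

Let $T(x)$ consist of $x$ and its projection onto the first $k$ coordinates. These perturbations preserve the target. The teacher has zero standard error and does not depend on $s$.

The $j$th point is absent from the sample with probability $(1-\frac1{2m})^m\ge\frac12$. On that event $s_j$ remains uniform given the sample, so any prediction at the perturbation $e_j$ has expected loss at least $R^2$. Summing over $j$, the robust error averaged over $s$ is at least $k\cdot\frac1{2m}\cdot\frac12\cdot R^2$. Some choice of $s$ attains this bound. ∎
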